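# The Optimal Settling Time in Prescribed Performance Control of Unknown Time-Invariant Lipschitz Systems with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how early a performance funnel can become narrow when an unknown nonlinear system is controlled through a known measurement delay $\tau_s$ and a known input delay $\tau_u$. The systems are time-invariant, globally Lipschitz and in strict-feedback form, with relative degree $n$ and no internal dynamics. The delayed state is measured exactly and the input is unconstrained. We study the infimal time from which every tracking accuracy can be prescribed, for every given bound on the system data. If the unknown input matrix is constant, or if $n=1$, this time is exactly $\tau_u+n(\tau_s+\tau_u)$. If $n\ge2$ and the input matrix may vary with the state, however slightly, then it is infinite, and the worst-case overshoot can grow doubly exponentially with the delay. The lower bounds hold for all causal controllers. We also show that a single stable internal state can make boundedness unattainable under long delays.

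## I. Introduction

Funnel control [1] and prescribed performance control [2] keep the tracking error of an uncertain nonlinear system within an envelope chosen by the user. Without delays, the envelope may shrink to any positive width in any positive time, whatever the relative degree [3]. Once delays are present, it is no longer clear which envelopes may be prescribed.

Several designs give sufficient conditions. The bang-bang funnel controller [4] tolerates delays under feasibility assumptions, and a delay-dependent error transformation was introduced in [5]. The work closest to ours is that of Berger, Bikas, Hachmeister and Rovithakis [6]. They treat arbitrary relative degree by shifting the envelope with a correction term, an idea since applied to drill strings [7]. They require small delays and an input matrix close to a known constant one, and they propose to relax these requirements. They also observe that the unshifted objective is in general unattainable when the input is switched on at a finite time.

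With a known model, predictors compensate long delays [8], also in prescribed time [9]. There are extensions to unknown delays [10] and to unknown linear dynamics [11]. For unknown Lipschitz dynamics, limitations valid for all controllers are known in discrete time [12], [13] and under sampling [14]. To our knowledge, the optimal settling time of such systems under delays has not been determined.

We show that for time-invariant, globally Lipschitz strict-feedback systems without internal dynamics it equals
$$
\tau_u+n(\tau_s+\tau_u),
$$
provided that the input matrix is constant or $n=1$. Here the time must be valid for every given Lipschitz bound. Thus each unit of relative degree costs one round trip through the loop, and no controller avoids this cost. For $n\ge2$, an arbitrarily small state dependence of the input matrix makes the optimal settling time infinite. Uncertainty in this matrix therefore separates relative degree one from all higher relative degrees. Finally, we show that some restriction on the delays is necessary when internal dynamics are admitted, as they are in [6].

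Our controller uses fast probing, as do [15], [16], together with Lipschitz interpolation [17] and prediction. The lower bounds alter the system in regions that the state has not yet visited, a device taken from [12]–[14]. What we add is an account of how many round trips the exploration of the state space takes, with matching bounds.

*Notation.* We write $|\cdot|$ for the maximum norm and the induced matrix norm, $\mathbf e_i$ for the unit vectors, and $s_+=\max\{s,0\}$. Inequalities between vectors hold componentwise. A set $X$ is *$\nu$-dense for* $Q$ if $\operatorname{dist}(q,X)\le\nu$ for all $q\in Q$.

## II. Problem statement

*a) System class.* Consider
$$
\begin{aligned}
\dot x_j(t)&=f_j(\bar x_j(t))+x_{j+1}(t),\qquad j=1,\dots,n-1,\\
\dot x_n(t)&=f_n(x(t))+G(x(t))\,u(t-\tau_u),\qquad y(t)=x_1(t),
\end{aligned}\tag{1}
$$
where $x_j(t),u(t)\in\mathbb R^m$, $\bar x_j=(x_1,\dots,x_j)$ and $x=\bar x_n$. The initial history $x|_{[-\tau_s,0]}=\varphi$ is continuous, and $u(t)=0$ for $t<0$. We call $w(t):=u(t-\tau_u)$ the *acting input* and abbreviate (1) by
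$$
\dot x=Ax+f(x)+BG(x)w,
$$
where $A$ is the block shift matrix and $B=(0,\dots,0,I)^\top$. Let $\mathcal F_L$ be the set of $L$-Lipschitz maps $f=(f_1,\dots,f_n)$ in which $f_j$ depends only on $\bar x_j$.

**Assumption 1.** Numbers $L\ge1$ and $\varepsilon\ge0$ are known such that $f\in\mathcal F_L$, the map $G$ is $L$-Lipschitz, and, for all $t\in[-\tau_s,0]$ and $x,x'\in\mathbb R^{nm}$,
$$
|f(0)|,\ |\varphi(t)|,\ |G(x)|,\ |G(x)^{-1}|\le L,\qquad |G(x)-G(x')|\le\varepsilon .
$$

The class of all such systems is denoted by $\Sigma(L,\varepsilon)$. For $\varepsilon=0$, the matrix $G$ is constant but unknown.

**Assumption 2.** The delays $\tau_s,\tau_u\ge0$ are constant and known, and $\tau:=\tau_s+\tau_u>0$.

**Remark 1.** Compared with [6], we exclude time dependence and internal dynamics, and we require global Lipschitz continuity. On the other hand, the delays may be arbitrarily long, and neither an estimate nor a sign of $G$ is available.

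*b) Control objective.* A *controller* is any map that assigns to a continuous signal $x$ a measurable, locally bounded input $u$, such that $u|_{[0,t]}$ depends only on $x|_{[-\tau_s,t-\tau_s]}$. It may use $L$, $\varepsilon$, the delays and the entire reference signal $y_d\in\mathcal W^{1,\infty}(\mathbb R_{\ge0},\mathbb R^m)$. Its memory and complexity are unrestricted. Since $\tau>0$, the method of steps gives a unique global closed-loop solution.

Let $e=y-y_d$. A performance function $\psi\in\mathcal W^{1,\infty}(\mathbb R_{\ge0},\mathbb R)$ with $\inf\psi>0$ is *enforceable* on $\Sigma(L,\varepsilon)$ if one controller keeps $x$ and $u$ bounded and achieves
$$
|e(t)|<\psi(t)\qquad\text{for all }t\ge0
$$
for every system in the class.

A time $T$ is *admissible* if, for all $L\ge1$, $\lambda>0$ and $y_d$, some performance function with $\psi\le\lambda$ on $[T,\infty)$ is enforceable on $\Sigma(L,\varepsilon)$. The *optimal settling time* $T^*$ is the infimum of the admissible times, with $\inf\emptyset=\infty$. Our objective is to compute $T^*$.

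## III. Controller design

In this section $\varepsilon=0$ or $n=1$. Let $T>\tau_u+n\tau$, $\lambda>0$ and $|y_d|,|\dot y_d|\le L$. We specify the acting input $w$. It vanishes before $\tau_u$, and $w(t)$ may depend on the state up to time $t-\tau$.

The controller performs $n$ short open-loop experiments, called *sweeps*, and then tracks the reference with a predictor. The first sweep explores $x_n$, the second explores $(x_{n-1},x_n)$, and so on. Each sweep uses the result of the preceding one to cancel the large drift caused by its own speed.

We need two tools. If $f$ is known on a finite set $X$, define componentwise, as in [17],
$$
\hat f_j(x)=\min_{\xi\in X}\big\{f_j(\bar\xi_j)+L|\bar x_j-\bar\xi_j|\big\}.\tag{2}
$$
Each term of the minimum lies between $f_j(\bar x_j)$ and $f_j(\bar x_j)+2L|x-\xi|$. Hence
$$
\hat f\in\mathcal F_L,\qquad |\hat f(x)-f(x)|\le2L\operatorname{dist}(x,X).\tag{3}
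$$
The second tool plans paths through given nodes.

**Lemma 1.** *Let $k\in\{1,\dots,n\}$, $P\in\mathbb N$ and $M,\delta,\nu>0$. There is $N\ge M$, depending only on these numbers and on $n,L$, with the following property. Let $g\in\mathcal F_L$ with $|g(0)|\le M$, and let $p^0,\dots,p^P\in\mathbb R^{nm}$ satisfy $|p^i|\le M$ and $p^i_1=\dots=p^i_{k-1}=0$. Then there are a continuous piecewise linear $z$ and a piecewise continuous $v$ on $[0,\delta]$ such that:*

*(a) $z(i\delta/P)=p^i$, $z_1=\dots=z_{k-1}=0$, and $z_k$ is linear between consecutive node times;*

*(b) $|z|,|v|\le N$;*

*(c) $\int_0^\delta|\dot z-Az-g(z)-Bv|\,dt\le\nu+2M\delta$. The term $2M\delta$ can be omitted if $k=1$, and the integrand vanishes if $n=1$.*

Set
$$
\Lambda=L+1,\quad T_0=(n+1)\tau+1,\quad \rho=(L+LT_0+1)e^{\Lambda T_0},\quad \nu_0=\tfrac18\min\{\lambda,1\}.\tag{4}
$$
Below we choose positive durations $\delta_0,\dots,\delta_n\le\min\{1,T-\tau_u-n\tau\}/(n+1)$. For $k=n,\dots,1$, sweep $k$ occupies $[s_k,s_k+\delta_k]$, where
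$$
s_n=\tau_u,\qquad s_{k-1}=s_k+\delta_k+\tau .\tag{5}
$$
At all other times before $s_0$ we set $w=0$. Tracking starts at $s_0$, and $s_0+\delta_0\le\min\{T,T_0\}$. The parameters are chosen in the reverse order of their use.

*a) Tracking.* Choose $\delta_0\le\nu_0/L$ and put $b_i=s_0+i\delta_0$. Let $N_0$ be given by Lemma 1 for
$$
(k,P,M,\delta,\nu)=(1,1,\rho+1,\delta_0,e^{-\Lambda}\nu_0).
$$
The sweeps provide a model $(\hat f,\hat G)$. To obtain the input on $[b_i,b_{i+1})$, solve
$$
\dot\chi=A\chi+\hat f(\chi)+B\hat G(\chi)w,\qquad \chi(b_i-\tau)=x(b_i-\tau),\tag{6}
$$
up to time $b_i$. Apply Lemma 1 on $[b_i,b_{i+1}]$ to $g=\hat f$, $p^0=\chi(b_i)$ and $p^1=(y_d(b_{i+1}),0,\dots,0)$, and set $w=\hat G(z)^{-1}v$.

The model will be needed on
$$
K=\{x:\ |x_1|\le\rho+2,\ |x|\le N_0+1\}
$$
with an accuracy $\nu_1\in(0,1/(2L)]$, which we choose so that
$$
(\tau+1)(1+2LN_0)\,e^{(\Lambda+2mL^2N_0)(\tau+1)}\,\nu_1\le\nu_0 .\tag{7}
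$$
From now on, $\nu:=\min\{\nu_1/(8mL),\,1/(2n)\}$.

*b) Sweeps for $n\ge2$ and constant $G$.* Let $M_1=N_0+1+3L\rho$ and
$$
\begin{aligned}
Q_1&=\{x:\ |x_1|\le2\rho+2,\ |x|\le M_1\},\\
Q_k&=\{x:\ x_1=\dots=x_{k-1}=0,\ |x|\le M_k\},\qquad k\ge2 .
\end{aligned}
$$
Given $M_k$, choose
$$
\delta_k\le\nu/(6L^3M_k).\tag{8}
$$
If $k<n$, choose also a finite list of nodes in $Q_k$ that is $\nu$-dense for $Q_k$ and begins and ends with $0$. Let $M_{k+1}$ be the number $N$ of Lemma 1 for this list and for $k,M_k,\delta_k,\nu$. Thus $\delta_k$ is fixed before $M_{k+1}$.

In sweep $n$ we set $w=\dot\zeta$, where $\zeta$ is a piecewise linear path from $0$ to $0$ in the cube $|\zeta|\le LM_n$. Its corners are $(\nu/L)$-dense for this cube. For each $i$, the path contains a pause followed by a motion in the direction $\mathbf e_i$. The resulting jump of $\dot x_n$ reveals $G\mathbf e_i$, and we set $\hat G=G$.

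In sweep $k<n$ we set $w=G^{-1}v$. Here $v$ is given by Lemma 1 for the chosen nodes, with $g$ the model obtained from sweep $k+1$.

After each sweep, the values $f(x)=\dot x-Ax-BGw$ are read off at its node or corner times from one-sided derivatives. The new model is defined by (2).

*c) Sweep for $n=1$.* Now $G$ may depend on the state. Let $U=L(2\rho+2)$. There is a finite family of piecewise constant functions $\omega:[0,1]\to\mathbb R^m$, bounded by $U$, such that the end points of
$$
\xi'=G(\xi)\omega,\qquad \xi(0)=\xi_0,\tag{9}
$$
are $\nu$-dense for $K$, for every $G$ as in Assumption 1 and every $|\xi_0|\le\rho$. This is shown in the Appendix.

For each $\omega$ in the family and each $i=1,\dots,m$, concatenate $\omega$, $0$ and $\mathbf e_i$, each for one unit of time, and append the negative time reversal of this signal. Concatenating all of these gives a function $\Omega$ on an interval $[0,S]$. We set
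$$
w(t)=\tfrac S{\delta_1}\,\Omega\big(\tfrac S{\delta_1}(t-s_1)\big),
$$
where $\delta_1$ satisfies
$$
\delta_1L\big(1+\rho+L(U+1)\big)e^{L+LUS}\le\nu .\tag{10}
$$
At each switch from $0$ to $\mathbf e_i$, the one-sided derivatives of $x$ reveal $f(x)$ and $G(x)\mathbf e_i$. We obtain $\hat f$ and the entries of $\hat G$ from (2).

By (5) and (6), the design is causal. On a measurement signal for which some step is undefined, the input is set to zero from that step on. This does not occur for systems in the class.

## IV. Main results

**Theorem 1.** *For all $n,m\ge1$, under Assumptions 1 and 2,*
$$
T^*=\begin{cases}\tau_u+n(\tau_s+\tau_u),&\text{if }\varepsilon=0\text{ or }n=1,\\[2pt] \infty,&\text{if }\varepsilon>0\text{ and }n\ge2.\end{cases}
$$

Theorem 1 follows from the next three results. The first gives the upper bound.

**Theorem 2.** *Let $\varepsilon=0$ or $n=1$, and let $T>\tau_u+n\tau$, $\lambda>0$ and $|y_d|,|\dot y_d|\le L$. For every system in $\Sigma(L,\varepsilon)$, the controller of Section III has the following properties:*

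*(i) $x$ and $u$ are bounded, uniformly over the class;*

*(ii) $|e(t)|\le8L^2\rho$ for all $t\ge0$, with $\rho$ as in (4);*

*(iii) $|e(t)|<\lambda$ for all $t\ge T$.*

Hence every performance function that exceeds $8L^2\rho$ on $[0,T]$ is enforceable, without a correction term. This width is independent of $T$ and $\lambda$, and it is singly exponential in $\tau$. Other references are covered by enlarging $L$. The second result shows that $T$ cannot be reduced.

**Theorem 3.** *Let $T<\tau_u+n\tau$ and $\lambda>0$. For all sufficiently large $L$, every reference and every controller, some system in $\Sigma(L,0)$ of the form*
$$
y^{(n)}(t)=f_n\big(y(t),\dots,y^{(n-1)}(t)\big)+u(t-\tau_u)\tag{11}
$$
*satisfies $|e(t)|\ge\lambda$ for some $t\ge T$.*

**Remark 2.** If $f$ and $G$ are known, the tracking part of the controller can start at $s_0=\tau$, whatever the relative degree. The factor $n$ therefore results from uncertainty and delay together.

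The third result concerns state-dependent input matrices.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\varepsilon\in(0,1]$ and $a\ge1$, and let $k$ be an integer with $2\le k\le c\,\varepsilon\, e^{a\tau/4}$. For every reference and every controller, some system in $\Sigma(2a^n,\varepsilon)$ with smooth $f,G$ and $|G(x)-I|\le\varepsilon$ satisfies*
$$
|e(k\tau/2)|\ge\frac{3^k}{(n-2)!}.
$$

Every $k\ge2$ is allowed if $a$ is large, so no time is admissible. This gives the second case of Theorem 1. Taking $a=1$ shows that on the fixed class $\Sigma(2,\varepsilon)$ the worst-case overshoot is at least doubly exponential in $\tau$. By Theorem 2, it is at most singly exponential if $\varepsilon=0$ or $n=1$.

Our last result explains why internal dynamics were excluded.

**Theorem 5.** *Let $n\ge1$, $0<\beta\le1/2$ and $\beta e^{\tau/4}\ge300$. Consider the single-input system*
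$$
y^{(n)}(t)=y^{(n-1)}(t)+g(\eta(t))+u(t-\tau_u),\qquad \dot\eta(t)=-\eta(t)+|y^{(n-1)}(t)|,\tag{12}
$$
*with zero initial history. For every controller, even one that also measures $\eta(t-\tau_s)$, there is a $\beta$-Lipschitz function $g$ with $|g(0)|=1$ for which the closed-loop state is unbounded.*

**Remark 3.** System (12) is time-invariant, has a known constant input gain, and satisfies Assumption 1 of [6]. On the class considered there, the restriction on the delays can therefore not be removed by any controller, including one that learns.

The proofs are given in the Appendix.

## V. Example

Consider $\ddot y=f(y,\dot y)+Gu(t-\tau_u)$ with unknown Lipschitz $f$, an unknown constant $G\ne0$, and $\tau_s=\tau_u=0.1$ s. Theorem 1 gives $T^*=0.5$ s. The controller sweeps the velocity at $0.1$ s, sweeps position and velocity just after $0.3$ s, and starts tracking just after $0.5$ s. With a known model, any time above $0.2$ s could be prescribed.

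The functions $f=\pm L|\dot y|$ illustrate the purpose of the first sweep. Moving $y$ out by a distance $Y$ and back contributes $\int f\,dt=\pm2LY$ to the velocity, however fast the motion is. For large $L$, this can carry the state out of the explored region before the measurements can be used. After the velocity sweep, the model error is bounded independently of the swept velocities, so a fast position sweep disturbs the state very little.

## VI. Conclusion

We computed the optimal settling time for unknown, time-invariant, globally Lipschitz strict-feedback systems with delays. With a constant input matrix, each unit of relative degree costs one round trip. State dependence of this matrix costs nothing at relative degree one and makes the optimal settling time infinite at every higher relative degree.

The controller uses exact measurements and very large inputs, and it does not meet the low-complexity requirement of [6]. Its role is to show that the lower bound is sharp. Theorem 4 leaves open whether, for fixed $L$ and $\varepsilon>0$, boundedness can be achieved under arbitrarily long delays when $n\ge2$.

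## Appendix – Proofs

### A. Proof of Lemma 1

Set $z_1=\dots=z_{k-1}=0$, and let $z_k$ interpolate the values $p^i_k$ linearly. In each row $j<k$, the integrand of (c) is $|z_{j+1}+g_j(0)|\le2M$.

Suppose that $z_k,\dots,z_j$ have been constructed for some $j<n$. Suppose also that they are linear on the cells of a uniform grid with $P_j$ cells which contains the node times, and that $P_j$, their values and their slopes are bounded in terms of the numbers in the lemma. Then $q=\dot z_j-g_j(\bar z_j)$ is bounded by some $C\ge M$ and is $C$-Lipschitz on each cell, where $C$ depends only on these numbers.

Refine the grid to cells of length $\mu$. Let $z_{j+1}$ be the piecewise linear function that equals $p^i_{j+1}$ at the node times, $0$ at the other old grid points, and $q$ at the new grid points. On a small cell that does not touch the old grid, $|z_{j+1}-q|\le C\mu$. On the remaining small cells, of which there are at most $2P_j$, we have $|z_{j+1}-q|\le2C$. Hence
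$$
\int_0^\delta|z_{j+1}-q|\,dt\le C\mu(\delta+4P_j)\le\nu/n
$$
for a small $\mu$ that does not depend on $g$ or on the nodes. This continues the induction. Finally, set $v=\dot z_n-g_n(z)$, so that row $n$ of the integrand vanishes. $\square$

### B. Proof of Theorem 2

The proof has three phases. In Phases 1 and 2 we show, for the two types of sweeps, that
$$
|x|\le\rho\ \text{ on }[s_0-\tau,s_0],\qquad |\hat f-f|,\ |\hat G-G|\le\nu_1\ \text{ on }K.\tag{13}
$$
Phase 3 treats tracking.

*Phase 1: $n\ge2$ and $G$ constant.* Define a continuous path $z$ on $[0,s_0]$. It equals $BG\zeta$ in sweep $n$, the path of Lemma 1 in the other sweeps, and $0$ elsewhere. Put $d=\dot z-Az-f(z)-BGw$. Then
$$
\tfrac{d}{dt}(x-z)=A(x-z)+f(x)-f(z)-d,\tag{14}
$$
and $|d|\le L$ outside the sweeps. We claim that
$$
\int_{s_k}^{s_k+\delta_k}|d|\,dt\le2\nu,\qquad k=n,\dots,1.\tag{15}
$$
If (15) holds for the sweeps $n,\dots,k$, then Gronwall's inequality gives
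$$
|x-z|\le(L+LT_0+2n\nu)e^{\Lambda T_0}\le\rho\qquad\text{on }[0,s_{k-1}].\tag{16}
$$

*Step $n$.* Here $|d|=|Az+f(z)|\le L+\Lambda L^2M_n\le3L^3M_n$, so (8) gives (15). If $|q|\le M_n$, then $|G^{-1}q|\le LM_n$. The corners of $z$ are therefore $\nu$-dense for $Q_n$.

*Step $k<n$.* By (16), the points sampled in sweep $k+1$ are $(\rho+1)$-dense for $Q_{k+1}$, and the first of them has norm at most $\rho$. By (3), the resulting model $g$ satisfies $|g(0)|\le L+2L\rho\le M_k$. Thus Lemma 1 applies.

Replacing the block $z_k(t)$ of $z(t)$ by $0$ gives a point of $Q_{k+1}$, at distance at most $M_k$ from $z(t)$. Hence
$$
|g(z)-f(z)|\le2L(\rho+1+M_k)\le4LM_k .
$$
This bound does not involve $M_{k+1}$. With Lemma 1(c) and (8), we obtain $\int|d|\,dt\le\nu+6LM_k\delta_k\le2\nu$. This proves (15).

The first part of (13) now follows from (16). For the second, note that by (14)–(16) the offset $x-z$ changes during sweep 1 by at most $\Lambda\rho\delta_1+2\nu\le3\nu$. Its initial value is $x(s_1)$. If $q\in K$, then $q-x(s_1)\in Q_1$, so $q$ lies within $4\nu$ of a sampled point. By (3), $|\hat f-f|\le8L\nu\le\nu_1$ on $K$.

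Finally, $z_1=0$ outside sweep 1 and $|z_1|\le2\rho+2$ within it. Hence $|y|\le3\rho+2$ on $[0,s_0]$.

*Phase 2: $n=1$.* For $|\xi_0|\le\rho$ and $q\in K$, the input
$$
\omega(s)=G\big(\xi_0+s(q-\xi_0)\big)^{-1}(q-\xi_0)
$$
steers (9) along the segment from $\xi_0$ to $q$. These inputs are bounded by $U$ and have a common Lipschitz constant. Hence finitely many piecewise constant functions bounded by $U$ approximate all of them uniformly within $\nu e^{-LU}/L$. By Gronwall's inequality, this is the family required in Section III.

Let $\xi$ solve (9) with input $\Omega$ and $\xi_0=x(s_1)$, which has norm at most $\rho$. A negative time reversal retraces the path, so $\xi$ returns to $\xi_0$ after each one. Consequently $|\xi|\le\rho+L(U+1)$ and $\xi(S)=\xi_0$.

In the time scale of $\Omega$, the state satisfies $x'=(\delta_1/S)f(x)+G(x)\Omega$. Gronwall's inequality and (10) give $|x-\xi|\le\nu$. For each $i$, the points at which $f$ and $G\mathbf e_i$ are sampled are therefore $2\nu$-dense for $K$. By (3), both model errors are at most $4mL\nu\le\nu_1$ on $K$.

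The whole sweep displaces the state by at most $\nu\le1$. Applying Gronwall's inequality to the uncontrolled motion before and after it gives the first part of (13). During the sweep, $|y|\le\rho+L(U+1)+1$.

*Phase 3: tracking.* By (13), $|\hat f(0)|\le\rho+1$ and $|\hat G^{-1}|\le2L$ on $K$. Moreover, $\hat G$ is $mL$-Lipschitz. We show by induction that
$$
x\in K\ \text{ and }\ |w|\le2LN_0\ \text{ on }[s_0-\tau,b_i],\qquad |x(b_i)|\le\rho .\tag{17}
$$
For $i=0$ this follows from (13). Assume (17), and continue the solution $\chi$ of (6) up to $b_{i+1}$. As long as $x\in K$ and $|w|\le2LN_0$, Gronwall's inequality, (7) and (13) give $|x-\chi|\le\nu_0$.

In particular, $|\chi(b_i)|\le\rho+1$, so Lemma 1 applies. It yields $|z_1|\le\rho+1$, $|z|\le N_0$ and $|w|\le2LN_0$ on $[b_i,b_{i+1}]$. On this interval, $\chi=z$ if $n=1$, and $|\chi-z|\le\nu_0$ by Lemma 1(c) if $n\ge2$. Hence
$$
|x-z|\le2\nu_0<1
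$$
as long as $x\in K$. So $x$ cannot reach the boundary of $K$, and $|x(b_{i+1})|\le L+2\nu_0\le\rho$. This proves (17) for $i+1$.

The bounds of the three phases give (i) and (ii). For $i\ge1$, we have $|\chi_1(b_i)-y_d(b_i)|\le3\nu_0$. Since $z_1$ is linear and $L\delta_0\le\nu_0$, it follows that $|z_1-y_d|\le4\nu_0$ on $[b_i,b_{i+1}]$. Thus $|e|\le6\nu_0<\lambda$ from time $b_1\le T$ on, which is (iii). $\square$

### C. Two facts used in the lower bounds

Fix a controller.

**(F1)** Suppose that two systems have the same initial history, and that their right-hand sides agree along the closed-loop solution of the first for almost all times in $[0,t]$. Then their solutions agree on $[0,t]$, and their acting inputs agree on $[0,t+\tau]$.

This follows from uniqueness and causality, in steps of length $\tau$. For $t=0$, only the histories need to agree.

**(F2)** Let $F\le\tilde F$ be locally Lipschitz vector fields, where each component $F_i(z)$ is nondecreasing in $z_j$ for $j\ne i$. Then solutions of $\dot z=F(z)+Bw$ and $\dot{\tilde z}=\tilde F(\tilde z)+Bw$ with the same initial value satisfy $z\le\tilde z$.

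This is the Kamke–Müller comparison theorem [18], applied after subtracting $B\int w\,dt$ from both solutions.

We give the constructions for $m=1$. For $m>1$, add decoupled integrator chains as the other channels. All initial histories are zero.

### D. Proof of Theorem 3

Choose $0<\theta\le\min\{1,\tau/2\}$ with $\tau_u+n\tau-n\theta\ge T$, and put
$$
t_n=(\tau_u-\theta)_+,\qquad t_{k-1}=t_k+\tau-\theta .
$$
Let $a\ge1$ be large. The conditions imposed on $a$ below do not depend on the controller. For $k=n,\dots,1$, we construct a system (11), with $f_n$ nondecreasing in every variable, and a number $M_k\ge1$ such that
$$
|x_j|\le M_k\ \text{ on }[0,t_k]\ \text{ for }j\le k,\qquad \int_{t_k}^{t_k+\theta}|x_k|\,dt\ge2M_k .\tag{18}
$$

*Step 1: the case $k=n$.* Consider $f_n=ax_n\pm1$, and let $\xi(t)=(e^{at}-1)/a$. No input acts before $t_n$, so $|x_j|\le\xi(t_n)$ on $[0,t_n]$ for all $j$. By (F1), both systems receive the same input on $[0,\tau]$, which contains $[t_n,t_n+\theta]$. There their states $x_n$ differ by $2\xi$. For one of the signs,
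$$
\int_{t_n}^{t_n+\theta}|x_n|\,dt\ge\int_{t_n}^{t_n+\theta}\xi\,dt=\xi(\theta)\xi(t_n)+\int_0^\theta\xi\,dt .
$$
For large $a$, this gives (18) with $M_n=1+\xi(t_n)$.

*Step 2: branching.* Assume (18) for $k$, write $M=M_k$, and define
$$
f_n^+=f_n+a(x_k-M)_+,\qquad f_n^-=f_n-a(-x_k-M)_+ .
$$
Both functions are nondecreasing in every variable. By (F1), all three systems receive the same input up to $t_k+\tau$. By (F2), $x^-\le x\le x^+$ up to that time. Put
$$
D=x^+-x^-,\qquad q=(x_k^+-M)_++(-x_k^--M)_+,\qquad J=\int_{t_k}^{t_{k-1}}q\,dt .
$$
The ordering gives $|x_k|,|x_k^\pm|\le M+q$. Since $t_{k-1}\ge t_k+\theta$, condition (18) implies $J\ge2M-\theta M\ge M$.

By monotonicity of $f_n$, we have $\dot D_n\ge aq$. Hence $D_n\ge aJ$ on $[t_{k-1},t_{k-1}+\theta]$, an interval that ends at $t_k+\tau$. Since $D\ge0$, repeated integration yields
$$
D_j(t_{k-1}+s)\ge aJ\,\frac{s^{n-j}}{(n-j)!},\qquad 0\le s\le\theta,\quad j=1,\dots,n.\tag{19}
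$$

*Step 3: from $k$ to $k-1$.* Let $k\ge2$. We have $\int_{t_k}^{t_{k-1}}|x_k^\pm|\,dt\le(1+\tau)J$. Integrating $\dot x_j=x_{j+1}$ for $j=k-1,\dots,1$ shows that
$$
|x_j^\pm|\le(2+\tau)^nJ=:M_{k-1}\qquad\text{on }[0,t_{k-1}],\quad j\le k-1 .
$$
By (19), for one of the signs,
$$
\int_{t_{k-1}}^{t_{k-1}+\theta}|x^\pm_{k-1}|\,dt\ge\frac{aJ\theta^n}{2\,n!}.
$$
If $a\ge4\,n!\,(2+\tau)^n\theta^{-n}$, then this system satisfies (18) for $k-1$.

*Step 4: conclusion.* Apply Step 2 with $k=1$. By (19), the two outputs differ at time $t_1+\tau$ by at least $a\theta^{n-1}/(n-1)!$, which exceeds $2\lambda$ for large $a$. So one of the two errors is at least $\lambda$ at this time, and
$$
t_1+\tau\ge\tau_u+n\tau-n\theta\ge T .
$$
All systems constructed belong to $\Sigma((n+1)a,0)$. $\square$

### E. Proof of Theorem 4

The substitution $X_j(t)=a^{j-1}x_j(at)$, $U(t)=a^nu(at)$ turns a system in $\Sigma(2,\varepsilon)$ with delays $a\tau_s,a\tau_u$ into a system in $\Sigma(2a^n,\varepsilon)$ with delays $\tau_s,\tau_u$. It preserves the values of the output and of $G$, and it is a bijection on controllers. We may therefore assume $a=1$.

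*Phase 1: a family of systems.* Let $\beta=\beta_0\varepsilon$, with a small absolute constant $\beta_0\le1/8$. Let $b\in\{-1,1\}$, and let $h:\mathbb R\to\mathbb R$ be smooth and convex with
$$
h=0\ \text{ on }[-1,1],\qquad |h'(\xi)|\le\beta,\qquad |\xi h''(\xi)|\le\beta .\tag{20}
$$
Then $0\le h(\xi)\le\beta|\xi|$. Write $r=\sqrt{1+\xi^2+p^2}$, $\sigma=p/r$ and $\omega=\xi/r$, and consider
$$
\begin{aligned}
\dot\xi&=F_1(\xi,p):=p+h(\xi)(\operatorname{sgn}\xi-\sigma),\\
\dot p&=F_2(\xi,p)+w,\qquad F_2(\xi,p):=\xi+b+h'(\xi)\,r .
\end{aligned}\tag{21}
$$
Set $x_{n-1}=\xi$ and $x_n=V(\xi,p):=p-h(\xi)\sigma$, and let $\dot x_j=x_{j+1}$ for $j<n-1$. We have
$$
V_p=1-h(1-\sigma^2)/r\in[1-\beta,1],\qquad V_\xi=-h'\sigma+h\sigma\omega/r,\qquad |V_\xi|\le2\beta .
$$
So $(\xi,p)\mapsto(x_{n-1},x_n)$ is a diffeomorphism, and both it and its inverse have absolute Lipschitz bounds. In the coordinates $x$, the system has the form (1) with $f_{n-1}=h\operatorname{sgn}\xi$, $G=V_p$ and $f_n=V_\xi F_1+V_pF_2$. Expanding the last expression gives
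$$
f_n=\xi+b+h'\,\frac{1+\xi^2}{r}+h\Big[\sigma^2\omega-(1-\sigma^2)\Big(h'+\frac{\xi+b}{r}\Big)+V_\xi(\operatorname{sgn}\xi-\sigma)\Big].
$$
Note that the terms growing with $p$ have cancelled.

Call a function on $\{|\xi|\ge1\}$ *tame* if it is $O(1)$ and its gradient is $O(1/|\xi|)$, with absolute constants. Sums and products of tame functions are tame. So are $\sigma$, $\omega$, $1/r$, $1/\xi$ and $\operatorname{sgn}\xi$, and by (20) also $h'/\beta$ and $h/(\beta\xi)$. It follows that $(G-1)/\beta$ and $(f_n-\xi-b)/(\beta\xi)$ are tame.

The functions $G-1$ and $f_n-\xi-b$ are smooth and vanish for $|\xi|\le1$. Their gradients are therefore $O(\beta)$ everywhere. For small $\beta_0$, the system belongs to $\Sigma(2,\varepsilon)$ and satisfies $|G-1|\le\varepsilon$.

Since $h''\ge0$, we also have
$$
\partial_pF_1\ge1-\beta,\qquad |\partial_\xi F_1|\le3\beta,\qquad \partial_\xi F_2\ge1-\beta,\qquad |\partial_pF_2|\le\beta .\tag{22}
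$$

*Phase 2: the induction.* Put $\ell=\tau/2$, $\delta=600e^{-\ell/2}$ and $c=\beta_0/1200$. The hypothesis on $k$ gives $2k\delta\le\beta$. In particular, $4\delta\le\beta$ and $\ell>10$. Along a closed-loop solution, let
$$
R(t)=\max\Big\{1,\ \max_{0\le s\le t}|\xi(s)|\Big\}.
$$
For $j=0,\dots,k-2$, we construct a system (21) with
$$
M_j:=\tfrac13R((j+1)\ell)\ge R(j\ell),\qquad M_j\ge3^j,\tag{23}
$$
such that $|h'|\le j\delta$ and $h''(\xi)=0$ for $|\xi|\ge M_j$.

For $j=0$, take $h=0$. By (F1), the solutions $\xi$ for $b=1$ and $b=-1$ differ by $2(\cosh t-1)$ on $[0,\tau]$. One of them has $R(\ell)\ge3$, which gives (23).

Assume (23) and write $M=M_j$. Then $|\xi|$ reaches $3M$ during $[j\ell,(j+1)\ell]$. We treat the case in which $\xi$ reaches $+3M$. The other case is symmetric under a change of sign of $\xi,p,b,w$ and a reflection of $h$.

Let $\kappa$ be a smooth probability density supported in $[1,2]$ and bounded by $2$. Define $\pi$ by
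$$
\pi=0\ \text{ on }(-\infty,M],\qquad \pi''(\xi)=\delta M^{-1}\kappa(\xi/M).
$$
Then $\tilde h=h+\pi$ satisfies (20), and $|\tilde h'|\le(j+1)\delta$. We mark the quantities of the new system by a tilde.

By (F1), both systems receive the same input up to $(j+2)\ell$. Moreover, $\tilde F-F=(\pi(1-\sigma),\,\pi'r)\ge0$. By (F2) and (22), the differences $D=\tilde\xi-\xi$ and $E=\tilde p-p$ are nonnegative up to this time. Applying (22) to $\tilde F$, we obtain
$$
\dot D\ge(1-\beta)E-3\beta D,\qquad \dot E\ge(1-\beta)D-\beta E+\pi'(\xi)r ,
$$
where the last term is evaluated along the old solution. With $Z=D+E$ and $\beta\le1/8$, this gives
$$
\dot Z\ge\tfrac12Z+\pi'(\xi)r,\qquad \dot D\ge\tfrac12Z-2D .\tag{24}
$$
By (21), $|\dot\xi|\le2r$. Hence, however fast $\xi$ travels from $M$ to $3M$,
$$
Z_0:=Z((j+1)\ell)\ge\tfrac12\int_{j\ell}^{(j+1)\ell}\pi'(\xi)|\dot\xi|\,dt\ge\tfrac12\pi(3M)\ge\tfrac12\delta M .
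$$
Since $Z$ is nondecreasing, (24) gives $D(t)\ge\frac14(1-e^{-2})Z(t-1)\ge\frac15Z(t-1)$. On $[(j+2)\ell-1,(j+2)\ell]$, we therefore have
$$
D\ge\tfrac15e^{(\ell-2)/2}Z_0\ge42\,Z_0/\delta\ge6(3M+Z_0).\tag{25}
$$
Both systems satisfy $R((j+1)\ell)\le3M+Z_0$. By (25), one of them satisfies $R((j+2)\ell)\ge3(3M+Z_0)$. This system fulfils (23) for $j+1$, with $M_{j+1}\ge3M$. Since $\pi''$ vanishes beyond $2M$, the induction continues.

*Phase 3: conclusion.* Take the two systems compared for $j=k-2$. Their difference $D$ in $x_{n-1}$ is nonnegative up to $k\ell$. By (25), it is at least $18\cdot3^{k-2}$ on $[k\ell-1,k\ell]$. Integrating $n-2$ times shows that their outputs differ at time $k\ell$ by at least $2\cdot3^k/(n-2)!$. One of the two errors is at least half of this. $\square$

### F. Proof of Theorem 5

Put $\ell=\tau/2$, so that $e^{\ell/2}\ge600$, and let $R(t)=\max\{1,\max_{s\le t}\eta(s)\}$. For every $j\ge0$, we construct a function $g_j$ for which (23) holds with this $R$. It will be piecewise linear with slopes in $\{0,\beta\}$, and affine on $[M_j,\infty)$.

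For $g\equiv1$ and $g\equiv-1$, the states $x_n=y^{(n-1)}$ differ by $2(e^t-1)$ on $[0,\tau]$. The two values of $\eta(\ell)$ thus have a sum of at least $2(\cosh\ell-1)\ge6$. One of these constants serves as $g_0$.

Given $g_j$, write $M=M_j$ and let $\tilde g=g_j+s\beta(\eta-M)_+$. Choose $s\in\{-1,1\}$ so that the last slope is again in $\{0,\beta\}$. By (F1), both systems receive the same input up to $(j+2)\ell$. Up to this time, $D=s(\tilde x_n-x_n)$ and $H=|\tilde\eta-\eta|$ satisfy almost everywhere
$$
\dot D\ge D-\beta H+\beta(\eta-M)_+,\qquad \dot H\le-H+|D| .
$$
Hence $W=D-H$ satisfies $\dot W\ge D-|D|\ge-2(-W)_+$ and $W(0)=0$, so $W\ge0$. It follows that
$$
0\le H\le D,\qquad \dot D\ge\tfrac12D+\beta(\eta-M)_+ .
$$

The state $\eta$ reaches $3M$ by time $(j+1)\ell$. Since $\dot\eta\ge-\eta$, it then stays above $2M$ for a time of at least $1/3$. Thus
$$
D_0:=D((j+1)\ell+1)\ge\beta M/3 .
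$$
On $[(j+2)\ell-1,(j+2)\ell]$, we have $|x_n|+|\tilde x_n|\ge D\ge e^{(\ell-2)/2}D_0$. Therefore
$$
(\eta+\tilde\eta)((j+2)\ell)\ge(1-e^{-1})e^{(\ell-2)/2}D_0\ge60\,D_0/\beta\ge6(3M+D_0).
$$
Both systems satisfy $R((j+1)\ell)\le3M+D_0$. So one of them fulfils (23) for $j+1$, with $M_{j+1}\ge3M$. We take its function as $g_{j+1}$.

Since $M_j\to\infty$, the functions $g_j$ converge to a $\beta$-Lipschitz function $g$ with $|g(0)|=1$, which equals $g_j$ on $(-\infty,M_j]$. By (F1), the solution for $g$ agrees with the solution for $g_j$ until $\eta$ first reaches $M_j$, and the latter solution does reach $M_j$. Hence $\eta$ is unbounded. $\square$

## References

[1] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[2] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, no. 9, pp. 2090–2099, 2008.

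[3] T. Berger, H. H. Lê, and T. Reis, "Funnel control for nonlinear systems with known strict relative degree," *Automatica*, vol. 87, pp. 345–357, 2018.

[4] D. Liberzon and S. Trenn, "The bang-bang funnel controller for uncertain nonlinear systems with arbitrary relative degree," *IEEE Trans. Autom. Control*, vol. 58, no. 12, pp. 3126–3141, 2013.

[5] L. N. Bikas and G. A. Rovithakis, "Prescribed performance tracking of uncertain MIMO nonlinear systems in the presence of delays," *IEEE Trans. Autom. Control*, vol. 68, no. 1, pp. 96–107, 2023.

[6] T. Berger, L. N. Bikas, J. Hachmeister, and G. A. Rovithakis, "Prescribed performance control of uncertain higher relative degree nonlinear systems in the presence of delays," arXiv:2509.08601, 2025.

[7] T. Berger, T. Govindaraj, P. Mitra, and T. Reis, "Analysis and funnel control for nonlinear drill strings," arXiv:2605.12032, 2026.

[8] I. Karafyllis and M. Krstic, "Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold," *IEEE Trans. Autom. Control*, vol. 57, no. 5, pp. 1141–1154, 2012.

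[9] N. Espitia and W. Perruquetti, "Predictor-feedback prescribed-time stabilization of LTI systems with input delay," *IEEE Trans. Autom. Control*, vol. 67, no. 6, pp. 2784–2799, 2022.

[10] L. Bhan, M. Krstic, and Y. Shi, "Stabilization of nonlinear systems with unknown delays via delay-adaptive neural operator approximate predictors," arXiv:2509.26443, 2025.

[11] Z. Zhao, J. Wang, and W. Lan, "Data-driven safe output regulation of strict-feedback linear systems with input delay," arXiv:2601.14089, 2026.

[12] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, pp. 2203–2217, 2000.

[13] Y. Zhang and L. Guo, "A limit to the capability of feedback," *IEEE Trans. Autom. Control*, vol. 47, no. 4, pp. 687–692, 2002.

[14] F. Xue and L. Guo, "On limitations of the sampled-data feedback for nonparametric dynamical systems," *J. Syst. Sci. Complex.*, vol. 15, no. 3, 2002.

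[15] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 48, no. 5, 2003.

[16] M. Ornik, S. Carr, A. Israel, and U. Topcu, "Control-oriented learning on the fly," *IEEE Trans. Autom. Control*, vol. 65, no. 11, 2020.

[17] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, pp. 837–842, 1934.

[18] W. Walter, *Ordinary Differential Equations*. New York: Springer, 1998.
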